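# The Cost of Bagging a Correct Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bagged posterior ("BayesBag") averages the posteriors given bootstrap samples of size $M$ drawn from $N$ observations. For a regular model with a fixed prior and $M=N$, it is asymptotically conservative. We ask what bagging costs when the model and the prior are both correct, so that standard credible intervals have nominal coverage on average over the prior. For every dominated i.i.d. model, prior and scalar quantity, the equal-tailed bagged interval of level $1-\alpha$ misses with prior-averaged probability at most $(\sqrt\alpha+\sqrt{M/N})^2/q$. Here $q$ is the smallest error probability in telling a bootstrapped sufficient statistic from a fresh one when the parameter is known. In the $D$-dimensional Gaussian location model with $M=o(N)$, the worst case over priors is $\min\{1,\alpha/q\}+o(1)$. If also $D=o(N)$ and $M\sqrt D/N\to\gamma$, then $q\to\Phi(-\gamma/2)$. The same law holds in smooth models with compact parameter space, when first $N\to\infty$ and then $D\to\infty$. In that limit, the default $M=N$ has a sharp transition between worst-case coverage zero and one at $\log(1/\alpha)\approx0.0686\,D$.

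**Keywords:** Bagging; Bootstrap; Calibration; Credible intervals; Hierarchical models.

## 1 Introduction

A robust procedure should lose little when the protection it offers is not needed. Huggins and Miller (2023) study a general way to protect Bayesian inference against misspecification: average the posterior over bootstrap data sets (see also Bühlmann, 2014). They prove a Bernstein–von Mises theorem for this *bagged posterior*, and recommend taking the bootstrap size $M$ equal to the sample size $N$. For a correct regular model, their theorem says that bagging then doubles the posterior covariance. Related limit theorems have since been proved for bagged variational posteriors (Fan et al., 2025) and bagged martingale posteriors (Wang, Fong and Frazier, 2026). These results suggest that unnecessary bagging costs only some width.

However, they describe limits in which the prior has no influence. The basic guarantee of Bayesian inference needs no limit: if the parameter is drawn from the prior and the data from the model, credible sets have nominal coverage. Huggins and Miller use this fact to show that the standard posterior meets their overlap criterion on average (their Theorem 3.1). We ask how much of the guarantee is left for the bagged posterior.

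The answer is governed by how easily bootstrap data can be recognized. We bound the miscoverage, for every prior, in terms of the error probability of a simple detection problem. In the Gaussian location model with $M=o(N)$, the bound is asymptotically exact. The critical bootstrap size in dimension $D=o(N)$ is $N/\sqrt D$. Well below it, the worst-case coverage of a 95% interval is 90%. At $3.3\,N/\sqrt D$, it is zero in the limit.

The least favorable priors vary with the sample size and have structure on the scale of the standard error, so there is no conflict with the Bernstein–von Mises theorem. It is already known that resampling can favor complex models, and that averaging valid $p$-values costs a factor of two. Our contribution is a bound that holds for all priors although the averaged posteriors are not valid, together with matching lower bounds.

Section 2 defines the problem and gives an example. Section 3 contains the general bound and treats Gaussian and categorical data. Section 4 treats regular models, including the case $M=N$. Section 5 discusses earlier work. All proofs are in Appendix A.

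## 2 Motivation

### 2.1 Prior-averaged coverage

Let $\{P_\theta:\theta\in\Theta\}$ be a model with jointly measurable densities $p_\theta$, and let all spaces be standard Borel. A *prior* $\Pi_0$ is a joint distribution for the parameter $\vartheta$ and a real quantity of interest $\eta$. Thus $\eta$ may be a function of $\vartheta$ or a hyperparameter. Throughout,
$$(\vartheta,\eta)\sim\Pi_0,\qquad X=(X_1,\dots,X_N)\mid\vartheta,\eta\ \sim\ P_\vartheta^N .$$

The posterior $\Pi(\cdot\mid y)$ is defined by Bayes' formula, and is set to $\Pi_0$ if the normalizing constant is zero or infinite. We write $(\theta',\eta')$ for its arguments. Let $X^*=(X_{I_1},\dots,X_{I_M})$, with independent indices uniform on $\{1,\dots,N\}$. The bagged posterior is
$$\Pi^*(\cdot\mid X)=\mathbb E\{\Pi(\cdot\mid X^*)\mid X\}.$$
For $\alpha\in(0,1)$, its equal-tailed interval is
$$A_X^*=\{s:\ \Pi^*(\eta'\le s\mid X)>\alpha/2,\ \ \Pi^*(\eta'\ge s\mid X)>\alpha/2\}.$$
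We study the *worst-case miscoverage* of the model,
$$\mathcal E=\sup_{\Pi_0}\ \mathbb P(\eta\notin A_X^*).$$
For the standard posterior, the corresponding quantity is at most $\alpha$. Monahan and Boos (1992) proposed prior-averaged coverage under all priors as the test of a valid posterior.

### 2.2 A random-effects example

Let $P_\theta=\mathcal N(\theta,I_D)$, and put $h=\sqrt M\,\vartheta$. Consider the prior
$$t\sim\mathrm{Unif}[0,D^{-1/4}],\qquad h\mid t\sim\mathcal N\{0,(e^t-1)I_D\},\qquad \eta=t. \tag{1}$$
Up to a monotone transformation, $\eta$ is the variance of the random effects.

**Proposition 2.1.** *Under (1), suppose $D\to\infty$ and $M\sqrt{\min(D,N)}/N\to\infty$. Then $\mathbb P(\eta\in A_X^*)\to0$ for every fixed $\alpha$. In particular, this holds if $M=N$ and both $N$ and $D$ tend to infinity, at any rates.*

The posterior treats each coordinate of the bootstrap mean as having variance $1/M$ about the parameter. Its actual variance is about $1/M+1/N$. The posterior attributes the excess to the random effects, and averaging over bootstrap samples does not remove this bias.

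### 2.3 Telling bootstrap data from fresh data

Let $T$ be a statistic of samples of size $M$ such that, for every prior, $\Pi(\cdot\mid y)$ depends on $y$ only through $T(y)$. The identity map always qualifies. Let $F_\theta$ be the law of $T(Y)$ for a fresh sample $Y\sim P_\theta^M$. Let $B_\theta$ be the law of $T(X^*)$ when $X\sim P_\theta^N$. For a distribution $\nu$ on $\Theta$, write $F_\nu$ and $B_\nu$ for the resulting joint laws of $(\theta,T)$.

An inspector receives two independent pairs in random order, one from $F_\nu$ and one from $B_\nu$, and must say which is which. Let $q_\nu$ be the smallest possible error probability.

**Definition 2.2.** The *detection error* of the model is $q=\inf_\nu q_\nu\in[0,1/2]$.

If $L$ is the density with respect to $F_\nu$ of the absolutely continuous part of $B_\nu$, the Neyman–Pearson lemma gives
$$q_\nu=\tfrac12\,\mathbb E\min(L,L')=\tfrac12\int_0^\infty F_\nu(L>s)^2\,ds, \tag{2}$$
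where $L,L'$ are independent copies under $F_\nu$. Equivalently, $1-q_\nu$ is the area under the optimal ROC curve.

## 3 Coverage bounds using the detection error

Our first result places no regularity conditions on the model or the prior.

**Theorem 3.1.** *For every model with $q>0$ and all $N$, $M$ and $\alpha$,*
$$\mathcal E\le\frac{\big(\sqrt\alpha+\sqrt{M/N}\big)^2}{q}.$$

A bootstrap sample without repeated indices is distributed as a fresh sample. This gives a simpler bound that ignores the model.

**Proposition 3.2.** *Let $M\le N$ and $\varpi=\prod_{m=0}^{M-1}(1-m/N)$. Then $\mathcal E\le2\alpha/\varpi$ for every model. If the indices are instead drawn without replacement, then $\mathcal E\le2\alpha$.*

The last statement is an instance of the factor-two bound of Rüschendorf (1982) and Meng (1994). For the bootstrap at fixed $\alpha$, Proposition 3.2 is informative only when $M=O(\sqrt N)$. Theorem 3.1 reaches much larger $M$, because repetitions can be hard to see in a sufficient statistic.

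### 3.1 Gaussian location model

Let $P_\theta=\mathcal N(\theta,I_D)$ with $\Theta=\mathbb R^D$, and take $T(y)=\sqrt M\,\bar y$. Any known positive definite covariance reduces to this case. Let $K_n$ be the number of times index $n$ is drawn, and put $S=M^{-1}\sum_nK_n^2\ge1$.

**Theorem 3.3.** *In the Gaussian location model, $q=\mathbb P(S\chi_D^2<\tilde\chi_D^2)$, where the three variables are independent. Fix $\alpha$, and let $M$ and $D$ depend on $N$ in any way such that $M/N\to0$. Then*
$$\mathcal E=\min\{1,\alpha/q\}+o(1).$$

**Corollary 3.4.** *In the setting of Theorem 3.3, with $\Phi$ the standard normal distribution function:*

1. *If $D/N\to0$ and $M\sqrt D/N\to\gamma\in[0,\infty)$, then $\mathcal E\to\min\{1,\alpha/\Phi(-\gamma/2)\}$.*
2. *If $D/N\to\infty$ and $M^2/N\to\delta\in(0,\infty)$, then $\mathcal E\to\min\{1,2\alpha e^{\delta/2}\}$.*

Part 2 shows that the bootstrap bound in Proposition 3.2 is asymptotically attained. Part 1 gives the following limits for a nominal 95% interval.

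| $\gamma$ | 0 | 1 | 2 | 3 | $\ge3.3$ |
|---|---|---|---|---|---|
| Worst-case coverage | 0.90 | 0.84 | 0.68 | 0.25 | 0 |

Replication would not reveal these failures. Given $\vartheta$, let $s$ be a median of $\eta'$ under $\mathbb E\{\Pi^*(\cdot\mid X)\mid\vartheta\}$. By Lemma A.2 and Chebyshev's inequality, $s\in A_X^*$ with probability at least $1-2M/\{N(1-\alpha)^2\}$. Hence, when $M=o(N)$, intervals from independent data sets overlap with probability tending to one, even if both miss $\eta$.

### 3.2 Categorical data

The same critical size appears for data taking $D$ values.

**Theorem 3.5.** *Suppose the sample space has $D$ points.*

1. *For every model, $N\ge2$ and $M\le N$,*
$$\mathcal E\le2\alpha\exp(\gamma_N+\gamma_N^2),\qquad \gamma_N=\left\{\frac{(D-1)M(M-1)}{(N-1)(N-M+1)}\right\}^{1/2}.$$
2. *Suppose the model contains all distributions on the sample space. If $D\to\infty$ and $M\sqrt{\min(D,N)}/N\to\infty$, then $\mathcal E\to1$ for every fixed $\alpha$.*

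The prior in part 2 has a concrete meaning. A population is either uniform or has passed through one generation of Wright–Fisher drift with population size $N$. Bootstrap data under the first hypothesis have exactly the law of fresh data under the second. The bagged posterior therefore reports drift that never occurred.

## 4 Regular finite-dimensional models

We now take $M$ proportional to $N$, where the term $\sqrt{M/N}$ in Theorem 3.1 is too large. Write $\ell_\theta=\log p_\theta$. We call a model *regular* if, for some $\lambda_0>0$:

- **(i)** $\Theta\subset\mathbb R^D$ is compact and convex, with nonempty interior.
- **(ii)** For every $x$, $\theta\mapsto\ell_\theta(x)$ is three times continuously differentiable near $\Theta$. Its derivatives of orders one to three are bounded on $\Theta$ by $m(x)$, where $\sup_\theta P_\theta(m^3)<\infty$.
- **(iii)** $P_\theta\dot\ell_\theta=0$, and $J_\theta=P_\theta(\dot\ell_\theta\dot\ell_\theta^\top)=-P_\theta\ddot\ell_\theta$ is continuous with $J_\theta\succeq\lambda_0I$.
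- **(iv)** $\mathrm{KL}(P_\theta\|P_{\theta'})\ge\lambda_0\|\theta-\theta'\|^2$ on $\Theta$.

Examples are linear regression with known variance, logistic regression and Poisson regression, on such a set $\Theta$ and with bounded, nondegenerate random regressors. Nothing is assumed about the prior.

Let $W,Z,Z'$ be independent $\mathcal N(0,I_D)$ vectors, and let $e_1$ be a unit vector. For $\lambda\ge0$ and $\rho\in(0,1)$, define
$$q_D(\lambda)=\mathbb P\big(\|\sqrt\lambda\,e_1+Z\|<\|Z'\|\big),\qquad \psi_\rho(\lambda)=(1-\rho^2)^{-D/2}\exp\Big\{-\frac{\rho\lambda}{2(1+\rho)}\Big\}.$$

**Theorem 4.1.** *Fix a regular model and $\alpha$. Let $N\to\infty$ with $M/N\to c\in(0,\infty)$, and let $\mathcal E_-$ and $\mathcal E_+$ be the lower and upper limits of $\mathcal E$. For all $\epsilon,\rho\in(0,1)$,*
$$(1-\epsilon)\,\mathbb P\big\{\psi_\rho(c\|W\|^2)<\epsilon\alpha/2\big\}\ \le\ \mathcal E_-\ \le\ \mathcal E_+\ \le\ \mathbb E\min\Big\{1,\frac{\alpha}{q_D(c\|W\|^2)}\Big\}.$$
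*If $c<2$, then $\mathcal E_+\le C_{c,D}\,\alpha$ for a finite constant depending only on $c$ and $D$.*

The lower bound comes from a spike-and-slab prior. Take $M=N$, $D=100$, $\alpha=0.05$, $\epsilon=0.2$ and $\rho=0.28$. The bound is then about $0.67$, so a nominal 95% interval can cover only about a third of the time.

For large $D$ we can identify the worst case. For $c>0$, let $\rho_c\in(0,1)$ solve $2\rho(1+\rho)=c(1-\rho)$, and put
$$\kappa(c)=\frac12\Big\{\log(1-\rho_c^2)+\frac{c\rho_c}{1+\rho_c}\Big\},\qquad \sigma(c)=\frac{c\rho_c}{\sqrt2\,(1+\rho_c)}.$$

**Theorem 4.2.** *For each $D$, take any regular model of dimension $D$, and define $\mathcal E_\pm$ as in Theorem 4.1. Let $D\to\infty$.*

1. *If $\alpha$ is fixed and $c\sqrt D\to\gamma\in[0,\infty)$, then $\mathcal E_\pm\to\min\{1,\alpha/\Phi(-\gamma/2)\}$.*
2. *If $c>0$ and $z\in\mathbb R$ are fixed and $\log(1/\alpha)=\kappa(c)D+z\sigma(c)\sqrt D$, then $\mathcal E_\pm\to\Phi(-z)$.*

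For $M=N$, we have $\rho_1=(\sqrt{17}-3)/4$, $\kappa(1)\approx0.0686$ and $\sigma(1)\approx0.155$. To protect the default bagged interval against all correct priors, the nominal error rate must shrink by a factor of about $1.07$ for each additional parameter.

## 5 Discussion

### 5.1 Averages of valid $p$-values

The posterior rank of the true value is a valid $p$-value, a fact used to check Bayesian software (Cook, Gelman and Rubin, 2006). Averages of valid $p$-values are valid up to a factor of two (Rüschendorf, 1982; Meng, 1994). Barber and Ramdas (2026) extend guarantees of this kind to Monte Carlo tests with finitely many draws. Ranks computed from bootstrap samples need not be valid, so these results do not apply to BayesBag. Our Lemma A.1 is a weighted form of the classical argument, and Theorems 3.1 and 3.3 identify $1/q$ as the replacement for the factor two when $M=o(N)$.

### 5.2 Bias caused by resampling

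Efron and Tibshirani (1998) explain the bias of bootstrap probabilities of curved regions, and Steck and Jaakkola (2003) show that bootstrap samples favor overly complex models. Our lower bounds use this mechanism. Failures of the bootstrap in high-dimensional regression are studied by El Karoui and Purdom (2018) and Clarté et al. (2024). Those analyses concern particular estimators or regions, whereas our upper bounds cover every prior and every scalar quantity. The scale $N/\sqrt D$ also occurs in Stam's (1978) comparison of sampling with and without replacement, which we use for Theorem 3.5.

### 5.3 Choosing the resampling scheme

When the prior matters and the dimension is large, the choice $M=N$ should not be presumed conservative. Sampling without replacement keeps prior-averaged miscoverage at most $2\alpha$ in every model. With replacement, $M=o(N/\sqrt D)$ does so asymptotically in the Gaussian and categorical models above.

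These are worst-case statements about equal-tailed intervals from the exact bagged posterior. The priors attaining the constant $\alpha/q$ attach an artificial random sign to the quantity of interest, and a given analysis may do much better. We have not determined the exact worst case for fixed $D$ and $c$, and Theorem 4.2 does not cover joint growth of $D$ and $N$ at prescribed rates.

## Appendix A: Proofs

Put $u(\eta,y)=\Pi(\eta'\le\eta\mid y)$. Given a fresh sample $Y$, the variable $\eta$ follows the posterior. Hence $u(\eta,Y)$ is *superuniform*: $\mathbb P\{u(\eta,Y)\le a\}\le a$ for all $a\ge0$. Define
$$\bar U=\mathbb E\{u(\eta,X^*)\mid\vartheta,\eta,X\},\qquad G=\{\bar U\le\alpha/2\},\qquad b=\mathbb P(G).$$
The event $\{\eta\notin A_X^*\}$ is the union of $G$ and the corresponding event for $-\eta$. So a bound on $2b$ valid for all priors is a bound on $\mathcal E$. In proving such bounds we assume $b>0$ and start from
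$$b\alpha/2\ \ge\ \mathbb E(\bar U1_G)=\mathbb E\{u(\eta,X^*)1_G\}. \tag{3}$$

**Lemma A.1.** *Let $U\ge0$ be superuniform, and let $g\in[0,1]$ and $L\ge0$ be random variables on the same space. Then*
$$\mathbb E(UgL)\ge\tfrac12\int_0^\infty\{\mathbb E(g1_{L>s})\}^2\,ds.$$

*Proof.* If $w\in[0,1]$ has mean $m$, then
$$\mathbb E(Uw)=\int_0^\infty\mathbb E(w1_{U>a})\,da\ge\int_0^m(m-a)\,da=m^2/2.$$
Apply this to $w=g1_{L>s}$ and integrate over $s$. ∎

The next lemma is a standard consequence of the Hoeffding decomposition (see Efron and Stein, 1981).

**Lemma A.2.** *If $X_1,\dots,X_N$ are i.i.d. and $f(X^*)$ is square integrable, then $\operatorname{Var}\mathbb E\{f(X^*)\mid X\}\le(M/N)\operatorname{Var}f(X^*)$.*

*Proof.* Center $f$, and let $\bar f=\mathbb E(f\mid X)$ have Hoeffding decomposition $\sum_{A\ne\varnothing}\bar f_A$. Let $\mathcal I=\{I_1,\dots,I_M\}$, and let $\mathcal F$ be generated by the indices and $(X_n)_{n\in\mathcal I}$. Then $\mathbb E(\bar f\mid\mathcal F)=\sum_{A\subset\mathcal I}\bar f_A$. Its squared norm is
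$$\sum_{A\ne\varnothing}\mathbb P(A\subset\mathcal I)\|\bar f_A\|_2^2\le(M/N)\|\bar f\|_2^2.$$
Since $f$ is $\mathcal F$-measurable, $\|\bar f\|_2^2=\mathbb E(f\bar f)\le\|f\|_2\sqrt{M/N}\,\|\bar f\|_2$. ∎

For the Gaussian calculations, write $Q_D(x)=\mathbb P(\chi_D^2>x)$. Given $\xi\sim\mathcal N(0,I_D)$ and $S\ge1$, put
$$\zeta=\sqrt{D/2}\,\log(\|\xi\|^2/D),\qquad \mu=\sqrt{D/2}\,\log S .$$
As $D\to\infty$, $\zeta$ converges in law to $\mathcal N(0,1)$. Therefore $Q_D(S\|\xi\|^2)=\Phi(-\zeta-\mu)+o(1)$ uniformly.

**Lemma A.3.** *Let $(t,h)$ follow (1), and let $T=h+\sqrt S\,\xi$, where $(t,h)$, $S\ge1$ and $\xi\sim\mathcal N(0,I_D)$ are independent. Let $u_0$ be the posterior probability of $\{t'\le t\}$ computed from $T$ with the likelihood $\mathcal N(h',I_D)$. As $D\to\infty$, for any laws of $S$,*
$$u_0=Q_D(\|T-h\|^2)+o_P(1).$$

*Proof.* Put $l=D^{-1/4}$, $k=\sqrt{D/2}$ and $\Delta=k\log(e^{-t}\|T\|^2/D)$. Under the assumed likelihood, $\log\|T\|^2$ is sufficient for $t'$ and has the law of $t'+\log\chi_D^2$. Hence, with probabilities taken over an independent copy $\zeta'$ of $\zeta$,
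$$u_0=\frac{\mathbb P(\Delta\le\zeta'\le\Delta+kt)}{\mathbb P\{\Delta-k(l-t)\le\zeta'\le\Delta+kt\}}.$$
For each fixed $\Delta$, this tends to $\Phi(-\Delta)$ uniformly over $t\in[D^{-1/3},l-D^{-1/3}]$. That range has probability tending to one. By the monotone likelihood ratio in $\|T\|^2$, $u_0$ is nonincreasing in $\Delta$. The convergence is therefore also uniform in $\Delta$.

Next,
$$\|T\|^2-(e^t-1+S)\|\xi\|^2=\|h\|^2-(e^t-1)\|\xi\|^2+2\sqrt S\,h^\top\xi=\sqrt S\,O_P(\sqrt{lD}).$$
It follows that $\Delta=\zeta+k\log\{1+e^{-t}(S-1)\}+o_P(1)$. By concavity, the middle term lies in $[e^{-l}\mu,\mu]$. Finally,
$$\sup_{\mu\ge0}|\Phi(-\zeta-e^{-l}\mu)-\Phi(-\zeta-\mu)|\to0$$
uniformly for bounded $\zeta$. Thus $u_0=\Phi(-\zeta-\mu)+o_P(1)$. ∎

**Proof of Proposition 2.1.** Given the counts, $T(X^*)-h=M^{-1/2}\sum_nK_n(X_n-\vartheta)$ is $\mathcal N(0,SI_D)$. So Lemma A.3 applies, and $\mathbb E\bar U=\mathbb E\Phi(-\zeta-\mu)+o(1)$.

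We have $S=1+2R/M$, where $R$ counts the pairs $m<m'$ with $I_m=I_{m'}$. These events are pairwise independent, so $\operatorname{Var}R\le\mathbb ER=M(M-1)/(2N)$. Therefore
$$R/\mathbb ER\to1\quad\text{and}\quad (S-1)N/M\to1\quad\text{in probability, if }M^2/N\to\infty. \tag{4}$$
The hypotheses give $M^2/N\to\infty$ and $\sqrt D\min(1,M/N)\to\infty$. Hence $\mu\to\infty$ in probability, so $\mathbb E\bar U\to0$ and $\mathbb P(G)\to1$. ∎

**Proof of Theorem 3.1.** Let $F$ and $B$ be the laws of $(\vartheta,\eta,T(Y))$ and $(\vartheta,\eta,T(X^*))$. Write $B=LF+B^\perp$, where $B^\perp$ is carried by an $F$-null set $\mathcal Z$. Under both laws, $\eta$ is conditionally independent of $T$ given $\vartheta$, with the same conditional law. So $L$ and $\mathcal Z$ can be chosen to depend only on $(\vartheta,T)$.

Let $g=\mathbb P\{G\mid\vartheta,\eta,T(X^*)\}$, viewed as a function with values in $[0,1]$. By (3) and Lemma A.1,
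$$b\alpha\ge2B(ug)\ge2F(ugL)\ge\int_0^\infty\{F(g1_{L>s})\}^2\,ds. \tag{5}$$

For $s>0$, define $f_s=L^{-1}$ on $\{L>s\}\setminus\mathcal Z$ and $f_s=0$ elsewhere. Evaluate $f_s$ at $(\vartheta,T(X^*))$, and put $\bar f_s=\mathbb E(f_s\mid\vartheta,\eta,X)$ and $m_s=\mathbb E(f_s\mid\vartheta)$. Then
$$F(g1_{L>s})=B(gf_s)=\mathbb E(1_Gm_s)+r_s,\qquad r_s=\mathbb E\{1_G(\bar f_s-m_s)\}.$$

Let $\nu$ be the law of $\vartheta$ given $G$. It has a bounded density with respect to the prior law of $\vartheta$, so $L$ and $\mathcal Z$ also give the Lebesgue decomposition of $B_\nu$ with respect to $F_\nu$. Hence
$$\mathbb E(1_Gm_s)=bB_\nu(f_s)=bF_\nu(L>s).$$
By (2), this function of $s$ has $L^2(ds)$ norm at least $b\sqrt{2q}$.

By the Cauchy–Schwarz inequality and Lemma A.2, applied given $(\vartheta,\eta)$, we have $r_s^2\le b(M/N)B(f_s^2)$. Moreover,
$$\int_0^\infty B(f_s^2)\,ds=F\Big(1_{L>0}\int_0^L L^{-1}ds\Big)\le1.$$
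The triangle inequality in $L^2(ds)$ and (5) now give
$$\sqrt{b\alpha}\ge b\sqrt{2q}-\sqrt{bM/N}.$$
That is, $2b\le(\sqrt\alpha+\sqrt{M/N})^2/q$. ∎

**Proof of Proposition 3.2.** The indices are distinct with probability $\varpi$, independently of $G$. Given this event, $X^*$ is distributed as a fresh sample. Equation (3) and Lemma A.1, with $g=1_G$ and $L=1$, give $b\alpha/2\ge\varpi b^2/2$. For sampling without replacement, the same argument holds with $1$ in place of $\varpi$. ∎

**Proof of Theorem 3.3.** The likelihood ratio is
$$L=\mathbb E_S\big[S^{-D/2}\exp\{(1-1/S)\|T-h\|^2/2\}\big],$$
which is nondecreasing in $\|T-h\|$. For every $\nu$, it is therefore optimal to label the pair with the larger residual as the bootstrap pair. This gives the formula for $q$. The upper bound on $\mathcal E$ follows from Theorem 3.1.

For the lower bound, we first find a prior for $(\vartheta,\eta_0)$ whose bagged rank satisfies
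$$\bar U_0=q+o_P(1). \tag{6}$$
By passing to subsequences, we may assume that $D\to\infty$ or that $D$ is constant.

If $D\to\infty$, use (1). The bounded variable $Q_D(\|T(X^*)-h\|^2)$ has mean $q$ given $(t,h)$. Lemmas A.3 and A.2 then give (6).

If $D$ is constant, then $q\to1/2$, because $\mathbb E(S-1)\le M/N$. Take $h\sim\mathcal N(0,NI_D)$ and $\eta_0=h_1$. The conjugate formula gives $u=\Phi\{h_1-T_1(X^*)\}+o_P(1)$. The leading term has conditional mean $1/2$ by symmetry, so Lemma A.2 again gives (6).

Now fix $\epsilon>0$ and put $p=\min\{1,\alpha/(q+\epsilon)\}$. Let $\omega$ be independent of everything else, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. Set
$$\eta=\omega e^{-\eta_0}. \tag{7}$$
Under every posterior, $\omega'$ keeps its prior law and is independent of $\eta_0'$. If $\omega=-1$, then $\Pi^*(\eta'\le\eta\mid X)=p\bar U_0/2$. If $\omega=1$, then $\Pi^*(\eta'\ge\eta\mid X)=p\bar U_0/2$. These quantities are less than $\alpha/2$ when $\bar U_0<q+\epsilon$. Hence
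$$\mathcal E\ge p-o(1)\ge\min\{1,\alpha/q\}-\epsilon/\alpha-o(1).$$
Since $\epsilon$ is arbitrary, the result follows. ∎

**Proof of Corollary 3.4.** We have $q=\mathbb P(\zeta+\mu<\zeta')$, with $\zeta'$ an independent copy of $\zeta$.

In part 1, if $\gamma=0$, then $\mathbb E\mu\le\sqrt{D/2}\,M/N\to0$ and $q\to1/2$. If $\gamma>0$, then $D\to\infty$ and $M^2/N\to\infty$. By (4), $\mu\to\gamma/\sqrt2$ in probability, so $q\to\Phi(-\gamma/2)$.

In part 2, $\mu=0$ with probability $\varpi\to e^{-\delta/2}$. Otherwise $\mu\ge\sqrt{D/2}\log(1+2/M)\to\infty$. Thus $q\to e^{-\delta/2}/2$. ∎

**Proof of Theorem 3.5.** *Part 1.* Given $X=x$, let $F^x$ and $B^x$ be the laws of $M$ draws from $x$ without and with replacement. Stam's (1978) inequality states that $\mathrm{KL}(F^x\|B^x)\le\gamma_N^2/2$.

Let $Y\sim F^X$ and $L=B^X(Y)/F^X(Y)$. Marginally over $X$, $Y$ is a fresh sample. By Pinsker's inequality,
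$$\mathbb E\{(\log L)_+\mid X\}\le\mathbb E\{(L-1)_+\mid X\}\le\gamma_N/2.$$
Consequently $\mathbb E\{(\log L)_-\mid X\}\le(\gamma_N+\gamma_N^2)/2$.

Let $L_1,L_2$ be independent, each with the law of $L$ given $G$. By (3), Lemma A.1 and Jensen's inequality,
$$b\alpha\ge2\mathbb E\{u(\eta,Y)1_GL\}\ge b^2\,\mathbb E\min(L_1,L_2)\ge b^2e^{-2\mathbb E(\log L_1)_-}\ge b^2e^{-\gamma_N-\gamma_N^2}.$$

*Part 2.* Let $\theta_0$ be the uniform distribution, and let $F$ and $B$ be the laws of the full fresh and bootstrap samples under $\theta_0$. Let $V$ count the pairs of equal values in a sample, and put $v_0=\binom M2/D$.

Equalities between independent uniform variables are pairwise independent. So under $F$, $V$ has mean $v_0$ and variance at most $M^2/(2D)$. Under the bootstrap,
$$V=R+\sum_{n<n'}K_nK_{n'}1\{X_n=X_{n'}\}.$$
Given the counts, this has mean $v_0+R(1-1/D)$ and variance at most $(M+2R)^2/(2D)$. By (4) and Chebyshev's inequality, both errors of the test $V>v_0+\mathbb ER/2$ tend to zero. Hence $\sum_y\min\{F(y),B(y)\}\to0$.

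Let $\vartheta=\theta_0$ with probability $1-\epsilon$. Otherwise, let $\vartheta$ be the empirical distribution of $N$ uniform draws. Put $\eta=1\{\vartheta\ne\theta_0\}$. The marginal likelihood of $y$ is $(1-\epsilon)F(y)+\epsilon B(y)$, so
$$\Pi(\eta'=0\mid y)\le\min\{1,F(y)/(\epsilon B(y))\}.$$
Therefore $\mathbb E(\bar U\mid\vartheta=\theta_0)\le\epsilon^{-1}\sum_y\min\{F(y),B(y)\}\to0$. Thus $\liminf\mathcal E\ge1-\epsilon$ for every $\epsilon\in(0,1)$. ∎

**Proof of Theorem 4.1.** Take an arbitrary sequence of priors. All stochastic orders refer to the joint law, including $\vartheta\sim\Pi_0$. Constants may depend on the model but not on the prior. Define
$$d=\sqrt M\,\|\theta'-\vartheta\|,\qquad k=\sqrt M\,J_\vartheta^{1/2}(\theta'-\vartheta),\qquad \xi(y)=(MJ_\vartheta)^{-1/2}\sum_{m=1}^M\dot\ell_\vartheta(y_m).$$
Then $\lambda_0d^2\le\|k\|^2\le Cd^2$.

*Step 1: the prior near a typical parameter.* Partition $\mathbb R^D$ into grid cubes of side $M^{-1/2}$, and let $\mathsf C(\vartheta)$ be the cube containing $\vartheta$. Put
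$$\Gamma=\frac{\int e^{-\lambda_0d^2/4}\,\Pi_0(d\theta')}{\Pi_0\{\mathsf C(\vartheta)\}}.$$
Summing over pairs of cubes gives
$$\mathbb E\Gamma\le\sum_{\mathsf C'}\Pi_0(\mathsf C')\sum_{\mathsf C}e^{-\lambda_0M\operatorname{dist}(\mathsf C,\mathsf C')^2/4}\le C.$$
Thus $\Gamma=O_P(1)$.

*Step 2: replacing the likelihood.* Let $y$ be either $Y$ or $X^*$, and put
$$r=\sup_{\theta\in\Theta}\Big\|M^{-1}\sum_m\ddot\ell_\theta(y_m)-P_\vartheta\ddot\ell_\theta\Big\|.$$
At each fixed $\theta$, the entries of this matrix have mean zero and variance $O(1/M+1/N)$. By (ii), its Lipschitz constant in $\theta$ has bounded expectation. A finite net therefore gives $r=o_P(1)$. Also $\xi(y)=O_P(1)$.

For $\Lambda=\sum_m(\ell_{\theta'}-\ell_\vartheta)(y_m)$, Taylor's theorem gives
$$|\Lambda-\xi^\top k+M\,\mathrm{KL}(P_\vartheta\|P_{\theta'})|\le rd^2/2,\qquad M\,\mathrm{KL}(P_\vartheta\|P_{\theta'})=\|k\|^2/2+O(d^3/\sqrt M).$$
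Put $\tilde\Lambda=\xi^\top k-\|k\|^2/2$. Then $\Lambda-\tilde\Lambda=o_P(1)$ uniformly for bounded $d$. When $r\le\lambda_0$, (iii) and (iv) bound both $\Lambda$ and $\tilde\Lambda$ above by $C\|\xi\|d-\lambda_0d^2/2$. Hence
$$\sup_{\theta'}e^{\lambda_0d^2/4}|e^\Lambda-e^{\tilde\Lambda}|=o_P(1).$$
In addition, $\int e^{\tilde\Lambda}d\Pi_0\ge e^{-C(1+\|\xi\|)}\Pi_0\{\mathsf C(\vartheta)\}$. By Step 1, replacing $\Lambda$ with $\tilde\Lambda$ changes the posterior by $o_P(1)$ in total variation. In particular,
$$u(\eta,y)=v_N\{\xi(y)\}+o_P(1),\qquad v_N(x)=\frac{\int1\{\eta'\le\eta\}\,e^{x^\top k-\|k\|^2/2}\,d\Pi_0}{\int e^{x^\top k-\|k\|^2/2}\,d\Pi_0}. \tag{8}$$

*Step 3: passage to the limit.* Differentiation shows that $\|\nabla v_N\|$ is at most a constant times $\Gamma$ on each bounded set. So the random functions $v_N:\mathbb R^D\to[0,1]$ are tight for locally uniform convergence. They depend only on $(\vartheta,\eta)$.

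Put $W_N=(NJ_\vartheta)^{-1/2}\sum_n\dot\ell_\vartheta(X_n)$. By Lyapunov's theorem, the laws of $W_N$ and of $\xi(Y)$ given $(\vartheta,\eta)$ tend to $\mathcal N(0,I_D)$, uniformly in $(\vartheta,\eta)$. Given $X$ as well, $\xi(X^*)-\sqrt{M/N}\,W_N$ is a normalized sum of i.i.d. centered vectors. These have covariance $I_D+o_P(1)$ and third moment $O_P(1)$. The conditional law of the sum therefore tends weakly to $\mathcal N(0,I_D)$, in probability.

Along a subsequence, $(v_N,W_N)$ converges in law to an independent pair $(v,W)$. By (8), $\bar U$ converges in law to
$$\bar U_\infty=\mathbb E\{v(\sqrt c\,W+Z)\mid v,W\},$$
and $u(\eta,Y)$ converges in law to $v(Z')$. Here $Z,Z'$ are independent of $(v,W)$. In particular, $v(Z')$ is superuniform. The same statements hold jointly for $-\eta$.

*Step 4: the upper bound.* Condition on $c\|W\|^2=\lambda$. Then $\xi^*=\sqrt c\,W+Z$ equals $\sqrt\lambda\,\Omega+Z$, where $\Omega$ is uniform on the sphere and independent of $v$. Its density with respect to $\mathcal N(0,I_D)$ is
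$$L(x)=e^{-\lambda/2}\,\mathbb E\cosh(\sqrt\lambda\,\|x\|\Omega_1).$$
This is nondecreasing in $\|x\|$. As in (2), it follows that $\int_0^\infty\mathbb P\{L(Z')>s\}^2ds=2q_D(\lambda)$.

Now let $G=\{\bar U_\infty\le\alpha/2\}$, with conditional probability $b$, and put $g(v,x)=\mathbb P(G\mid v,\xi^*=x)$. By rotational invariance, $\|\xi^*\|$ is independent of $(v,\Omega)$, and hence of $G$. Therefore
$$\mathbb E\{g(v,Z')1_{L(Z')>s}\}=\mathbb E\{1_G1_{L(\xi^*)>s}/L(\xi^*)\}=b\,\mathbb P\{L(Z')>s\}.$$
Lemma A.1 gives
$$b\alpha/2\ge\mathbb E\{v(\xi^*)1_G\}=\mathbb E\{v(Z')g(v,Z')L(Z')\}\ge b^2q_D(\lambda).$$
The two tails together thus have conditional probability at most $\min\{1,\alpha/q_D(\lambda)\}$. Average over $\lambda$ and apply the portmanteau theorem for closed sets. Since the sequence of priors was arbitrary, this bounds $\mathcal E_+$.

For the claim when $c<2$, note that
$$q_D(\lambda)\ge\mathbb P(\|Z+\sqrt\lambda\,e_1/2\|\le1)\,\mathbb P(Z_1'>\sqrt\lambda/2+1)\ge e^{-\lambda/4-C_D(1+\sqrt\lambda)}.$$
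Hence $\mathbb E\{1/q_D(c\|W\|^2)\}<\infty$.

*Step 5: the lower bound.* Fix an interior point $\theta_0$ and any joint law for $(h,\eta)$. Use the prior $\vartheta=\theta_0+(MJ_{\theta_0})^{-1/2}h$, conditioned on $\vartheta\in\Theta$, an event whose probability tends to one. By continuity of $J$, $k\to h'-h$. Bounded convergence in (8) identifies $v(x)$ as the posterior probability of $\{\eta'\le\eta\}$ in the model $\mathcal N(h',I_D)$, at the observation $h+x$. By the portmanteau theorem for open sets,
$$\mathcal E_-\ge\mathbb P(\text{one of the two limiting bagged tail probabilities is less than }\alpha/2). \tag{9}$$

Take $h=0$ with probability $1-\epsilon$, and $h\sim\mathcal N\{0,\rho(1-\rho)^{-1}I_D\}$ otherwise. Let $\eta=1\{h\ne0\}$. The Bayes factor for the slab at $x$ is $(1-\rho)^{D/2}e^{\rho\|x\|^2/2}$. On $\{h=0\}$, therefore,
$$\bar U_\infty\le\epsilon^{-1}(1-\rho)^{-D/2}\,\mathbb E\big(e^{-\rho\|\sqrt cW+Z\|^2/2}\mid W\big)=\epsilon^{-1}\psi_\rho(c\|W\|^2).$$
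Together with (9), this proves the lower bound. ∎

**Proof of Theorem 4.2.** *Part 1.* Here $c\|W\|^2/\sqrt D\to\gamma$ in probability. Since
$$\|\sqrt\lambda\,e_1+Z\|^2-\|Z'\|^2=\lambda+2\sqrt\lambda\,e_1^\top Z+\|Z\|^2-\|Z'\|^2,$$
the central limit theorem gives $q_D(c\|W\|^2)\to\Phi(-\gamma/2)$ in probability. The upper bound follows from Theorem 4.1.

For the lower bound, use the law (1) in Step 5. Lemma A.3 with $S=1+c$ shows that its limiting bagged rank is
$$q_D(c\|W\|^2)+o_P(1)=\Phi(-\gamma/2)+o_P(1).$$
Now apply the construction (7), with $\Phi(-\gamma/2)$ in place of $q$, and use (9).

*Part 2.* Put $\zeta_D=(\|W\|^2-D)/\sqrt{2D}$, which is asymptotically standard normal. We have
$$-\log\psi_{\rho_c}(c\|W\|^2)=\kappa(c)D+\sigma(c)\sqrt D\,\zeta_D.$$
Theorem 4.1 gives $\liminf\mathcal E_-\ge(1-\epsilon)\Phi(-z)$ for every $\epsilon\in(0,1)$.

For the upper bound, rotational invariance gives $q_D(aD)=\mathbb P(\sum_{j=1}^D V_j<0)$, where $V_j=(\sqrt a+Z_j)^2-Z_j'^2$. The transform
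$$\mathbb Ee^{-\rho V_1/2}=(1-\rho^2)^{-1/2}\exp\Big\{-\frac{a\rho}{2(1+\rho)}\Big\}$$
is minimized at $\rho_a$, where it equals $e^{-\kappa(a)}$. Under the corresponding exponential tilt $\tilde{\mathbb P}$, the $V_j$ are i.i.d. with mean zero. For $a$ in a compact neighborhood of $c$ in $(0,\infty)$, their variances are bounded away from zero and their third absolute moments are bounded.

By the Berry–Esseen theorem, there is a constant $C$ such that $\tilde{\mathbb P}(-C<\sum_jV_j<0)\ge D^{-1/2}$ for all such $a$ and all large $D$. Undoing the tilt gives
$$q_D(aD)\ge D^{-1/2}e^{-C/2}e^{-D\kappa(a)}.$$

The function $\kappa$ is smooth, with $\kappa'(c)=\rho_c/\{2(1+\rho_c)\}$. Taking $a=c\|W\|^2/D$ yields
$$\log\frac{\alpha}{q_D(c\|W\|^2)}\le\sigma(c)\sqrt D\,\{\zeta_D-z+o_P(1)\}.$$
Theorem 4.1 now gives $\limsup\mathcal E_+\le\Phi(-z)$. ∎
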